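\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage[hidelinks]{hyperref}

\begin{document}
\title{A Short Proof of the Reversal Theorem for Sequential Elimination Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Reversal Theorem}
\institute{}
\maketitle

\begin{abstract}
In a sequential elimination game, voters take turns, in a fixed order, removing one candidate at a time, and the last candidate left wins. Under strict preferences and complete information, every subgame-perfect Nash equilibrium is known to elect the candidate who would win if the order were reversed and everybody voted sincerely. We give a complete one-paragraph proof of this theorem, for any number of voters and any elimination sequence. It is a single induction, with no lemma, no reduction to a smaller game and no exchange argument. We also obtain short proofs of the three other theorems of Pavloff, Cazenave and Lang: the price of anarchy and the bound on the sincerity ratio for Borda welfare (with at least two voters and two candidates), and the outcome when only some voters are strategic.

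\keywords{Social choice \and Voting by veto \and Backward induction}
\end{abstract}

\section{Introduction}

A small group can choose among many candidates without anybody reporting a ranking: its members take turns crossing a name off the list, and the last name wins. A sincere voter always crosses off the remaining name she likes least. A strategic voter may do better, since she can leave to later voters the candidates that they dislike too.

Pavloff, Cazenave and Lang \cite{PCL} study this protocol as a game with strict preferences and complete information. Their main characterization, on which the rest of their analysis rests, says that every \emph{subgame-perfect Nash equilibrium} (SPNE) elects the sincere winner of the reversed sequence. We call this the \emph{reversal theorem}. It goes back to the literature on voting by veto \cite{Moulin83}.

The usual explanation \cite{PCL,Walsh} is that the last voter's worst candidate cannot win, so nobody gains by spending an earlier turn on this candidate, so one may delete the candidate together with the last turn and repeat. The middle step needs an argument. Eliminating a hopeless candidate early frees the last voter to eliminate someone else, and this can change the winner (Example~\ref{ex:second}). Two questions arise:

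\begin{enumerate}
\item Can the theorem be proved without analysing such moves at all?
\item Do the results that rest on it have equally short proofs?
\end{enumerate}

The answer to Question 1 is yes. We do not try to determine what the voters eliminate, or who wins each subgame. We only bound the set of candidates who \emph{can} win. Run the reversed sincere vote once, and let $C_t$ be the set of its last $t$ survivors. We show that equilibrium play from turn $t$ elects a member of $C_t$, \emph{whatever happened before turn $t$}. This statement passes from $t+1$ to $t$ by considering a single deviation, and for $t=1$ it is the theorem.

The answer to Question 2 is also yes. With at least two voters and two candidates, both welfare bounds of \cite{PCL} follow from one estimate on a difference of Borda scores. The extension to games in which some voters are sincere is the same induction with a different starting set. All these theorems are known; our contribution is the proofs.

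Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:spne} proves the reversal theorem. Section~\ref{sec:welfare} treats the price of anarchy (Subsection~\ref{subsec:poa}) and the sincerity ratio (Subsection~\ref{subsec:sr}), and Section~\ref{sec:conclusion} sums up.

\section{Related work}\label{sec:related}

Voting by veto was introduced by Mueller \cite{Mueller}. Its strategic analysis was developed by Moulin \cite{Moulin81,Moulin83}, and extended to several winners by Felsenthal and Machover \cite{FM}. Walsh \cite{Walsh} credits the reversal rule to \cite{Moulin83}. Anbarci \cite{Anbarci} characterizes the equilibrium outcome for two voters who alternate. More history can be found in \cite{IK}.

Bouveret, Chevaleyre, Durand and Lang \cite{BCDL} study arbitrary elimination sequences as low-communication voting rules. We take the associated game, and the statements of all four theorems, from \cite{PCL}.

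The arguments closest to ours are the induction on the number of candidates in \cite[Theorem 1]{PCL} and the informal explanation in \cite[Section 5.1]{Walsh}. We borrow from them the idea of starting with the last voter's worst candidate and working backwards. What differs is the statement carried through the induction, as we explain after the proof. We have not been able to consult the full texts of \cite{Anbarci,FM,Moulin81,Moulin83,Mueller}, so our comparison of proofs does not extend to them.

A similar reversal solves two-player picking games \cite{KC}. Levine and Stange \cite{LS} prove that result through a lemma comparing the reversed procedure on a set of items with the same procedure on a subset. Our proof for elimination games needs no such comparison, as it runs the reversed procedure on the full set only.

\section{Equilibria of elimination games}\label{sec:spne}

A \emph{sequential elimination game} is given by:
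\begin{itemize}
\item voters $1,\dots,n$ and a set $C$ of $m$ candidates;
\item a profile $V=(V_1,\dots,V_n)$ of strict rankings of $C$, known to all voters;
\item a sequence $\pi=(\pi(1),\dots,\pi(m-1))$ of voters, in which a voter may occur any number of times.
\end{itemize}

At stage $t=1,\dots,m-1$, voter $\pi(t)$ sees the earlier moves and eliminates one remaining candidate. At stage $m$ the candidate left is elected. Voters care only about who is elected. A \emph{history at stage $t$} is a list of $t-1$ distinct eliminated candidates. A \emph{strategy} of a voter specifies a move at every history at which she is to play. An SPNE is a strategy profile such that, starting from any history, no voter can obtain a winner she strictly prefers by changing her own strategy. One exists, by backward induction.

A voter plays \emph{sincerely} if she always eliminates her worst remaining candidate. Sincere voting with the sequence reversed therefore passes through the sets
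\begin{equation}\label{eq:chain}
C_m=C,\qquad C_t=C_{t+1}\setminus\{e_t\}\quad(t=m-1,\dots,1),
\end{equation}
where $e_t$ is the worst member of $C_{t+1}$ for voter $\pi(t)$. Its winner is the only member of $C_1$, which we call $w$.

\begin{example}[from \cite{PCL}]\label{ex:first}
Take $\pi=(1,2,3)$ and $V=(abcd,cbad,cadb)$, with rankings written from best to worst. The sincere vote removes $d,a,b$ and elects $c$. The reversed sincere vote removes $e_3=b$, $e_2=d$ and $e_1=c$, so that $C_3=\{a,c,d\}$, $C_2=\{a,c\}$ and $C_1=\{a\}$.
\end{example}

\begin{theorem}\label{thm:main}
In any sequential elimination game, every SPNE elects $w$, the sincere winner of the reversed sequence.
\end{theorem}

\begin{proof}
Fix an SPNE. We show, for $t=m,\dots,1$, that
\begin{center}
\emph{from every history at stage $t$, equilibrium play elects a member of $C_t$.}
\end{center}
For $t=m$ this is trivial, and for $t=1$ it is the theorem. Assume it for $t+1$, and take a history at stage $t$. Whatever move $\pi(t)$ makes, equilibrium play afterwards elects a member of $C_{t+1}$. Of these, $e_t$ is strictly the worst for her, and she has a move that avoids it: eliminate $e_t$, or anybody if $e_t$ is already gone. So her equilibrium move does not lead to $e_t$. It therefore leads to a member of $C_{t+1}\setminus\{e_t\}=C_t$. \qed
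\end{proof}

In particular the equilibrium winner is unique, a fact the proof did not assume, and \eqref{eq:chain} computes it with $O(m^2)$ comparisons.

Let us compare this with the induction in \cite{PCL}, which passes to the game without $e_{m-1}$ and without the last turn. That reduction needs two facts. First, eliminating $e_{m-1}$ early must never be strictly better than every other move. This is a comparison between the outcomes of different subgames, and the reason given in \cite{PCL} is only that $e_{m-1}$ cannot win. Second, equilibria that do eliminate $e_{m-1}$ early do not restrict to the smaller game, so they must be covered separately, for instance by first establishing uniqueness of the outcome. The next example shows that both issues are real.

\begin{example}\label{ex:second}
In Example~\ref{ex:first}, if voter 1 eliminates $a$, $b$, $c$ or $d$, then equilibrium play elects $c$, $c$, $a$ or $c$ respectively. Thus eliminating the hopeless candidate $b$ at once changes the winner from $a$ to $c$. On the other hand, after voter 1 eliminates $c$, voter 2 obtains $a$ by eliminating either $b$ or $d$, so some SPNE does eliminate $b$ early. Our proof uses none of these details. At stage 1 it only needs to know that all four outcomes lie in $C_2=\{a,c\}$, and that voter 1 can prevent $c$.
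\end{example}

Neither issue arises in our proof because $C_t$ does not depend on the history, and may contain candidates who have already been eliminated. One set thus serves for all the subgames starting at stage $t$, and none of them has to be solved.

We recover the two corollaries of \cite{PCL}. The first is immediate.

\begin{corollary}
If $\pi$ equals its own reversal, then sincere play and equilibrium play elect the same candidate.
\end{corollary}

\begin{corollary}\label{cor:rank}
A voter with $q$ turns ranks at least $q$ candidates below the SPNE winner. The same holds for the sincere winner.
\end{corollary}

\begin{proof}
Since $w\in C_{t+1}\setminus\{e_t\}$, voter $\pi(t)$ prefers $w$ to $e_t$, and the $e_t$ are distinct. For the sincere winner, apply this to the reversed sequence. \qed
\end{proof}

Appendix~\ref{app:mixed} applies the same induction when only some voters are strategic.

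\section{Worst-case social welfare}\label{sec:welfare}

In this section $n,m\ge2$.\footnote{This is implicit in \cite{PCL}. For $m=1$ the ratios below are undefined. For $n=1$ and $m\geq 2$ they equal 1, while the formulas give less than 1.} Let $S_i(a)$ be the number of candidates that voter $i$ ranks below $a$. Social welfare is measured by the Borda score $S(a)=\sum_i S_i(a)$. Let $O_i$ be the number of turns of voter $i$, so that $\sum_iO_i=m-1$, and put
\[
O_{\max}=\max_i O_i,\qquad \Delta=(n-2)(m-1)+O_{\max}-1\ \ge 0 .
\]
Bounding a difference of scores saves us from optimizing a ratio over profiles.

\begin{lemma}\label{lem:gap}
For every profile, $S(w)\ge m-1$, and $S(a)-S(w)\le\Delta$ for all $a\in C$.
\end{lemma}

\begin{proof}
Corollary~\ref{cor:rank} gives $S_i(w)\ge O_i$ for all $i$, and summing gives the first claim. The second is clear if $a=w$. Otherwise $a=e_t$ for some $t$, and voter $x=\pi(t)$ prefers $w$ to $a$. Hence
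\[
S(a)-S(w)\le-1+\sum_{i\ne x}(m-1-O_i)=(n-2)(m-1)+O_x-1,
\]
which is at most $\Delta$. \qed
\end{proof}

\subsection{Price of anarchy}\label{subsec:poa}

The \emph{price of anarchy} $PoA(\pi)$ is the maximum of $S(a)/S(w)$ over all profiles and all candidates $a$.

\begin{theorem}\label{thm:poa}
For $n,m\ge2$ and every sequence $\pi$,
\[
PoA(\pi)=1+\frac{\Delta}{m-1}=\frac{O_{\max}-1+(n-1)(m-1)}{m-1}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:gap}. To attain it, name the candidates $w,e_1,\dots,e_{m-1}$. Let $x$ be a voter with $O_{\max}$ turns, let $s$ be her first turn, and put $a=e_s$. Let the ranking of each voter $i$ end with $w$ followed by the candidates $e_t$ with $\pi(t)=i$, in increasing order of $t$. Let each voter $i\ne x$ rank $a$ first, and fill the other places arbitrarily.

The worst member of $\{w,e_1,\dots,e_t\}$ for $\pi(t)$ is $e_t$, so the names agree with \eqref{eq:chain} and $w$ is the SPNE winner. We have $S(w)=\sum_iO_i=m-1$. Voter $x$ ranks $a$ just below $w$, so $S(a)=O_{\max}-1+(n-1)(m-1)$. \qed
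\end{proof}

The profile above is an explicit instance of the pattern described in \cite{PCL}.

\subsection{Sincerity ratio}\label{subsec:sr}

The \emph{sincerity ratio} $SR(\pi)$ is the maximum of $S(c)/S(w)$ over all profiles, where $c$ is the sincere winner for $\pi$.

\begin{theorem}\label{thm:sr}
For $n,m\ge2$ and every sequence $\pi$,
\[
SR(\pi)\le1+\frac{\Delta}{m}=\frac{O_{\max}+(n-1)(m-1)}{m}.
\]
\end{theorem}

\begin{proof}
If $c=w$ the ratio is 1. Otherwise $c=e_t$ for some $t$, and voter $x=\pi(t)$ prefers $w$ to $c$. By Corollary~\ref{cor:rank}, $S_x(w)>S_x(c)\ge O_x$, and $S_i(w)\ge O_i$ for all other $i$. So $S(w)\ge m$, and Lemma~\ref{lem:gap} gives $S(c)/S(w)\le1+\Delta/m$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given self-contained proofs of the four theorems of \cite{PCL}. They come down to two observations:

\begin{enumerate}
\item Going backwards through the game, each voter can rule out her worst candidate among those that later turns have not already ruled out. This is the reversed sincere vote, which should be read as narrowing down the possible winners rather than as predicting the moves.
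\item With at least two voters and two candidates, no Borda score exceeds that of the equilibrium winner by more than $\Delta$. The two welfare bounds differ only in the lower bound, $m-1$ or $m$, on the winner's score.
\end{enumerate}

Strict preferences and complete information are assumed throughout, as in \cite{PCL}; we make no claim about games without them.

\appendix

\section{Games with some sincere voters}\label{app:mixed}

Suppose that some voters are known to play sincerely at all their turns, and that the other, \emph{strategic}, voters play an SPNE of the resulting game. The histories of this game are those in which the sincere voters have moved sincerely. The turns of the two groups split $\pi$ into a sincere and a strategic subsequence.

\begin{theorem}\label{thm:mixed}
Every such equilibrium elects the winner of the sincere vote that runs the sincere subsequence first and then the strategic subsequence in reverse.
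\end{theorem}

\begin{proof}
Let $f_1,\dots,f_k$ be the candidates removed, in order, when the sincere subsequence is run alone on $C$. In any play of the game, $f_1,\dots,f_j$ are all gone after the $j$th sincere turn. Indeed, by induction on $j$, the candidates remaining just before that turn lie in $C\setminus\{f_1,\dots,f_{j-1}\}$. The mover's worst member of this set is $f_j$, so she eliminates $f_j$ unless it is already gone.

Now put $C_m=C\setminus\{f_1,\dots,f_k\}$. For $t=m-1,\dots,1$, put $C_t=C_{t+1}$ if $\pi(t)$ is sincere, and otherwise obtain $C_t$ from $C_{t+1}$ by removing the worst member for $\pi(t)$. Then $C_1$ consists of the candidate named in the statement. We claim again that equilibrium play from every history at stage $t$ elects a member of $C_t$. For $t=m$ this follows from the previous paragraph. The step from $t+1$ to $t$ is immediate at a sincere turn, and at a strategic turn it is word for word the step in the proof of Theorem~\ref{thm:main}. \qed
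\end{proof}

\end{document}
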